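# How Much Memory Is Needed to Beat the Maximum Entropy Code?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feder showed that the best memoryless code for the set of all length-$N$ sequences with a constrained histogram is, in the limit, the Maximum Entropy (ME) code. We ask how much can be saved by a code that has $s$ states of memory and a free clock. For a finite alphabet and a closed convex constraint set with nonempty interior, modular counters are shown to be optimal, up to $O(\sqrt{\log N\log\log N})$ in both the saving and $\log s$. For $d$ binding linear inequalities on $k+1$ letters and $s=N^\alpha$, the saving divided by $\log N$ tends to $\min(\alpha,d/2)$ if the coefficients are rational. For almost all real coefficients it tends instead to the staircase $\max_{0\le j\le d}\min(\alpha-j\theta,\,j/2)$, where $\theta=(k-d)/(2k)$. For these coefficients and $\alpha<\theta$, the average saving on an entire sequence tends to zero.

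## I. INTRODUCTION

### A. Maximum Entropy and Minimum Description Length

Suppose that all we know about a sequence of length $N$ is that its histogram lies in a set $F$. Following Rissanen's Minimum Description Length (MDL) criterion [2], Feder [1] chose the memoryless code that minimizes the total length of all such sequences. He showed that it converges to the ME code when the entropy has a unique maximum in $F$. This is closely related to the conditional limit theorem [3], [4] and to the minimax property of ME [5].

The restriction to memoryless codes matters. Without it, MDL would select the enumerative code [6], which is uniform on the admissible sequences. For $d$ lattice-valued equality constraints, Grünwald [7] showed that this code is shorter than the ME code by $(d/2)\log N+O(1)$. He also determined when ME can be beaten if $N$ is unknown. These comparisons put no bound on memory, so they do not say how much memory MDL needs before it has a reason to abandon ME.

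### B. Codes with Limited Memory

We answer this question for sequential codes driven by a deterministic machine with $s$ states. The machine may depend on $N$ and on time. As in [1], the cost of describing the code is not counted.

For closed convex $F$ with nonempty interior, we show that essentially the only useful thing to remember is the vector of letter counts modulo a lattice (Theorem 1). For binding linear inequalities, the answer then depends on the arithmetic of the coefficients (Theorem 2). With rational coefficients, each bit of memory saves one bit, to leading order, until nothing is left to save. With generic coefficients, each constraint first costs a fixed multiple of $\log N$ bits of memory that buy nothing. Below the first such threshold, ME remains the MDL code to within $o(1)$ on the whole sequence (Theorem 3).

Inference with limited memory is surveyed in [8]. Gagie [9] trades memory against worst-case redundancy in universal coding, and Draper and Saad [10] use Diophantine exponents to bound the memory of random samplers.

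The nearest relatives of Theorem 1 are the reductions of streaming algorithms to linear sketches by Li, Nguyen, and Woodruff [11], by Hosseini, Lovett, and Yaroslavtsev [12], and by Jiang, Liu, and Yu (see [13]). They concern algorithms that are correct on streams with deletions or modular updates. We need a statement about an arbitrary machine reading i.i.d. letters, and it must not lose a constant factor in $\log s$. Our proof compares successive scales, in the spirit of Hochman [14]. Theorem 3 also uses an estimate of the kind studied in the coin problem [15], [16].

## II. MAXIMUM ENTROPY AS MINIMUM DESCRIPTION LENGTH WITH MEMORY

### A. Definitions and a Simple Example

The alphabet is $\{0,\dots,k\}$ with $k\ge1$, and logarithms are natural. The vector $K_t\in\mathbb Z^k$ counts the letters $1,\dots,k$ in $x_1\cdots x_t$. Distributions are likewise regarded as points of $\mathbb R^k$.

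Let $F$ be a closed convex set of distributions with nonempty interior. Its ME distribution $p$ has full support, because entropy has infinite slope at the boundary of the simplex. Let $P$ be the i.i.d. law with marginal $p$, and let $U$ be uniform on the sequences with $K_N/N\in F$.

An *$s$-state machine* has a fixed initial state $\sigma_0$ and at most $s$ states, and $\sigma_t$ is a function of $(t,\sigma_{t-1},x_t)$. A code for the machine is a probability assignment $q(x)=\prod_t q_t(x_t\mid\sigma_{t-1})$. Minimizing the total code length is the same as maximizing the *saving*
$$E_U\log\frac{q(x)}{P(x)}.$$
Let $G_N(s)$ be the largest saving over all $s$-state machines and their codes.

A *counter* is a machine with state $K_t\bmod\Lambda$, where $\Lambda\subset\mathbb Z^k$ is a lattice of finite index $[\Lambda]$. Let $G_N^\circ(s)$ be the largest saving over counters with $[\Lambda]\le s$.

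Consider first binary sequences with at most $N/3$ ones. Under $U$, the deficit $\lfloor N/3\rfloor-K_N$ is asymptotically geometric with ratio $1/2$, so it is even with probability $2/3$. Under $P$ its parity is asymptotically fair. A two-state counter therefore saves $\log2-H(1/3)>0$ in the limit.

Now give three letters the energies $0,1,\sqrt2$, and bound the mean energy by a positive number below its uniform average. No exact periodicity is available. We will see that $N^{1/4-\varepsilon}$ states save nothing in the limit. The full saving $(\frac12+o(1))\log N$ is reached with $N^\alpha$ states exactly when $\alpha\ge3/4$.

### B. Counters Are Optimal

**Theorem 1.** *Let $F$ be closed and convex with nonempty interior. There is a constant $C$ such that, with $\varepsilon_N=C\sqrt{\log N\log\log N}$, for all large $N$ and all $s\ge1$,*
$$G_N^\circ(s)\le G_N(s)\le G_N^\circ(se^{\varepsilon_N})+\varepsilon_N .$$

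The proof uses four lemmas. Fix $0<\eta\le1/4$. Throughout, $N$ is large, and $c,C$ are positive constants that may change from line to line. They depend on $F$ and $\eta$, and later on $\alpha$, but never on the machine. Stirling's formula gives
$$c\,n^{-k/2}e^{-C|v-np|^2/n}\le P(K_n=v)\le C\,n^{-k/2}e^{-c|v-np|^2/n},\tag{1}$$
where the lower bound requires $|v-np|\le cn$.

Let $\tau_v$ denote translation by $v$. Call a lattice *short* if it has a basis of vectors of length at most $\sqrt N$. The first lemma describes what a machine can remember about the counts.

**Lemma 1.** *There is a number $\Omega=\exp(C\sqrt{\log N\log\log N})$ such that every $s$-state machine has a time $T\in[(1-2\eta)N,(1-\eta)N]$ with the following property. Let $\rho_\sigma$ be the law under $P$ of $K_T$ given $\sigma_T=\sigma$. For all $\sigma$ outside a set of $P$-probability $(\log N)^{-k-3}$, there is a short lattice $\Lambda_\sigma$ with*
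$$[\Lambda_\sigma]\le s\Omega,\qquad \|\tau_y\rho_\sigma-\rho_\sigma\|_1\le\Omega|y|/\sqrt N\quad(y\in\Lambda_\sigma).\tag{2}$$

*Proof: Step 1. Choice of $T$.* Let $Z_t\in\ell^2(\mathbb Z^k)$ be the pointwise square root of the law of $K_t$ given $\sigma_t$. Put $H_t=H(K_t\mid\sigma_t)$, which lies in $[0,k\log(N+1)]$.

Let $t\le T$. Given $(\sigma_t,x_{t+1},\dots,x_T)$, the law of $K_T$ is $\tau_{K_T-K_t}Z_t^2$, and these data determine $\sigma_T$. Since divergence dominates squared Hellinger distance,
$$H_T-H_t=E\,D(\tau_{K_T-K_t}Z_t^2\,\|\,Z_T^2)\ge E\|\tau_{K_T-K_t}Z_t-Z_T\|^2 .$$
Choose $T$ to minimize $H_t-2kt\log(N+1)/(\eta N)$ over $0\le t\le(1-\eta)N$. Comparison with the largest such $t$ gives $T\ge(1-2\eta)N$. Comparison with $t\le T$ gives
$$E\|\tau_{K_T-K_t}Z_t-Z_T\|^2\le C(T-t)\frac{\log N}{N}.\tag{3}$$

*Step 2. Typical states.* Put
$$b=\lceil(\log N)^{k+6}\rceil,\quad J=\Big\lceil\sqrt{\log N/\log b}\,\Big\rceil,\quad A=b^J,\quad h=\sqrt{k\log b},\quad\delta_r=\frac{bAr}{\sqrt N}.$$
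Let $\mathcal R$ consist of the powers $b,b^2,\dots$ not exceeding $\sqrt{N/2}$. For $r\in\mathcal R$ define
$$K^r=K_T-K_{T-r^2},\qquad Y_r=\tau_{K^r}Z_{T-r^2}.$$
By (3) and Hoeffding's inequality, the event
$$\|Y_r-Z_T\|\le\delta_r,\qquad|K^r-r^2p|\le hr\tag{4}$$
fails with probability at most $1/b$.

Call $\sigma$ *regular* if, for every $r\in\mathcal R$, event (4) has probability at least $1/2$ given $\sigma_T=\sigma$. Let $\mu(\cdot)=P(\sigma_T\text{ is regular},\,Z_T\in\cdot)$, and write $B(z,\delta)$ for a closed ball in $\ell^2$. Call a regular $\sigma$, with $z=\sqrt{\rho_\sigma}$, *typical* if $P(\sigma_T=\sigma)\ge1/(sb)$ and
$$P\big(Y_r\in B(z,\delta_R/2)\big)\le b\,\mu\big(B(z,\delta_R)\big)\qquad(r,R\in\mathcal R).\tag{5}$$

If $z\in B(Y,\delta/2)$, then $B(Y,\delta/2)\subset B(z,\delta)$. Hence
$$\int\frac{P(Y_r\in B(z,\delta/2))}{\mu(B(z,\delta))}\,d\mu(z)=E\int_{B(Y_r,\delta/2)}\frac{d\mu(z)}{\mu(B(z,\delta))}\le1 .$$
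By Markov's inequality, the atypical states have total probability at most $(2|\mathcal R|+1+|\mathcal R|^2)/b\le(\log N)^{-k-3}$. Fix a typical state and its vector $z$.

*Step 3. The lattice.* The function $\langle v\rangle=\|\tau_vz-z\|$ on $\mathbb Z^k$ is even, subadditive, and at most 2. Call $v\ne0$ *slow* if $\langle v\rangle\le A^2|v|/\sqrt N$.

For $i=1,\dots,k$, let $\lambda_i$ be a shortest slow vector $v$ whose distance from the span of $\lambda_1,\dots,\lambda_{i-1}$ is at least $|v|/A$. Some coordinate vector multiplied by $\lceil2\sqrt N/A^2\rceil$ always qualifies, so
$$|\lambda_1|\le\dots\le|\lambda_k|\le\lceil2\sqrt N/A^2\rceil .$$
The lattice $\Lambda_\sigma$ generated by these vectors is short, and
$$A^{-k}\prod_i|\lambda_i|\le[\Lambda_\sigma]\le\prod_i|\lambda_i| .$$
If $y=\sum a_i\lambda_i\in\Lambda_\sigma$, Cramer's rule and Hadamard's inequality give $|a_i||\lambda_i|\le A^k|y|$. Therefore
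$$\|\tau_y\rho_\sigma-\rho_\sigma\|_1\le2\langle y\rangle\le2kA^{k+2}|y|/\sqrt N .$$
This is the second part of (2). It remains to bound $\prod|\lambda_i|$.

*Step 4. Growth from one scale to the next.* Define
$$n(r,\delta)=\#\{v\in\mathbb Z^k:|v|\le r,\ \langle v\rangle\le\delta\},\qquad\nu(r)=n(r,\delta_r).$$
Let $r$ and $R=Ar$ belong to $\mathcal R$. By regularity,
$$\mu(B(z,\delta_r))\le2P\big(Y_r\in B(z,2\delta_r),\ |K^r-r^2p|\le hr\big).\tag{6}$$

Condition on $Z_{T-r^2}$, which is independent of $K^r$. Suppose that some value $v_0$ of $K^r$ realizes the event in (6). Any other such value differs from $v_0$ by a vector $v$ with $|v|\le2hr$ and $\langle v\rangle\le4\delta_r$. By (1), the event has conditional probability at most $Cr^{-k}\nu(br)$.

On the other hand, if $|v|\le r$ and $\langle v\rangle\le\delta_R/4$, then $K^r=v_0+v$ puts $Y_r$ in $B(z,\delta_R/2)$. By (1), each of these values has probability at least $b^{-C}r^{-k}$. Averaging over $Z_{T-r^2}$ and using (5), we obtain
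$$\frac{\mu(B(z,\delta_R))}{\mu(B(z,\delta_r))}\ge b^{-C}\,\frac{n(r,\delta_R/4)}{\nu(br)} .$$

Let $m=m(R)$ be the number of indices $i$ with $|\lambda_i|\le R$. A vector counted by $\nu(R/b)$ has $\langle v\rangle\le A^2r/\sqrt N$, so it is either slow or of length at most $r$. In both cases it lies within distance $r$ of the span of $\lambda_1,\dots,\lambda_m$. For a slow vector and $m<k$, this follows from the minimality of $\lambda_{m+1}$.

These vectors can therefore be covered by $CA^m$ sets of diameter $r$. Differences within one set satisfy $|v|\le r$ and $\langle v\rangle\le2\delta_R/b\le\delta_R/4$. Taking the fullest set gives $n(r,\delta_R/4)\ge cA^{-m}\nu(R/b)$. Thus
$$\frac{\mu(B(z,\delta_R))}{\mu(B(z,\delta_r))}\ge b^{-C}A^{-m(R)}\frac{\nu(R/b)}{\nu(br)} .\tag{7}$$

*Step 5. Multiplying over scales.* The product of $\nu(br)/\nu(r/b)$ over $r\in\mathcal R$ telescopes to at most $N^{2k}$. The set $\mathcal R$ splits into $J$ maximal progressions of ratio $A$. Over one of them, say $r_j=r_0A^j$ for $0\le j\le L$, the product is at most $N^{2k/J}$. Here $r_0\le A$, $r_L>\sqrt{N/2}/A$, and $1\le L\le J$.

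Multiply (7) along this progression. Since $\mu(\{z\})\ge1/(sb)$,
$$sb\ge b^{-CL}N^{-2k/J}A^{-\sum_{j=1}^Lm(r_j)}\,\frac{\nu(br_L)}{\nu(r_0/b)} .$$
We have $\delta_{br_L}\ge2$, so $\nu(br_L)\ge cA^{kL}$. Also $\nu(r_0/b)\le(3A)^k$.

Let $n_i$ be the number of $j\in\{1,\dots,L\}$ with $r_j<|\lambda_i|$. Then $\sum_in_i=\sum_{j=1}^L(k-m(r_j))$. Since $|\lambda_i|\le r_L$, we also have $|\lambda_i|\le r_{n_i+1}\le A^{n_i+2}$. It follows that
$$\prod_i|\lambda_i|\le s\,b^{CL}N^{2k/J}A^{3k}.$$
Each of the last three factors has logarithm $O(\sqrt{\log N\log\log N})$. Q.E.D.

We next describe $U$. Define the convex sets
$$S_t=\{v\in\mathbb R^k:\ v/N\in F,\ N(H(p)-H(v/N))\le t\},$$
and put $S=S_{\log N}$ and $V=\operatorname{vol}S_1$. Write $U(x)/P(x)=w(K_N)$, with $w=0$ outside $NF$. Let $w_0$ be $e^{NH(p)}$ divided by the number of admissible sequences.

**Lemma 2.** *We have $V\ge c$, $\#(S\cap\mathbb Z^k)\ge cV$, and*
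$$w\le w_0\le CN^{k/2}/V,\qquad U(K_N\notin S)\le N^{-1/2},$$
$$E_U|K_N-Np|^2\le CN,\qquad\#\big((S+S-S)\cap\mathbb Z^k\big)\le CV\log^kN .$$

*Proof:* Optimality of $p$ gives $-\sum_af(a)\log p(a)\le H(p)$ for $f\in F$. Hence $w\le w_0$ and $D(f\|p)\le H(p)-H(f)$. By Pinsker's inequality, $S_t$ lies within distance $\sqrt{2tN}$ of $Np$.

By concavity, $S_t-Np\subset t(S_1-Np)$ for $t\ge1$. Concavity also gives $Np+ct(F-p)\subset S_t$ for $t\le N$, so $S_t$ contains a ball of radius $ct$.

A convex body containing a ball of radius $c$ has at most $C$ integer points per unit volume. One containing a ball of radius $\sqrt k$ has at least $2^{-k}$ per unit volume. Both facts follow by placing unit cubes at the integer points and dilating about the center of the ball. Thus $S_t$ has at most $Ct^kV$ integer points for $t\ge1$, and $S_{t_0}$ has at least $cV$ for some constant $t_0$. The last assertion of the lemma follows as well, since John's ellipsoid theorem gives $\operatorname{vol}(S+S-S)\le C\operatorname{vol}S$.

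If $|v-Np|\le cN$, the number of sequences with counts $v$ is within constant factors of $N^{-k/2}e^{NH(v/N)}$. All other admissible counts contribute at most $e^{NH(p)-cN}$ together. This gives the bound on $w_0$ and
$$U(K_N\notin S_t)\le Ct^ke^{-t}+e^{-cN}\qquad(t\ge1),$$
which implies the two remaining assertions. Q.E.D.

The value of a lattice is measured by
$$\Phi(\Lambda)=\log\frac{[\Lambda]\cdot\#(\Lambda\cap(S-S))}{V}.$$

**Lemma 3.** *The counter of a short lattice $\Lambda$ has a code that saves at least $\Phi(\Lambda)-C\log\log N$.*

*Proof:* Let $U_\Lambda$ and $P_\Lambda$ be the laws of $K_N\bmod\Lambda$, and put
$$q(x)=P(x)\,\frac{U_\Lambda}{P_\Lambda}(K_N\bmod\Lambda).$$
The $q$-probability of a prefix is its $P$-probability times a function of $t$ and $K_t\bmod\Lambda$. So $q$ is a code for the counter, and it saves $D(U_\Lambda\|P_\Lambda)$.

A fundamental cell of $\Lambda$ has volume $[\Lambda]\le N^{k/2}$ and diameter at most $k\sqrt N$. Summing (1) over a coset therefore gives $P_\Lambda\le C/[\Lambda]$.

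If $M$ cosets meet $S$, Lemma 2 gives $H(U_\Lambda)\le\log M+C$. Each of these cosets has at least $\#(\Lambda\cap(S-S))$ points in $S+S-S$, so $M\cdot\#(\Lambda\cap(S-S))\le CV\log^kN$. The claim follows from $D(U_\Lambda\|P_\Lambda)\ge\log[\Lambda]-C-H(U_\Lambda)$. Q.E.D.

Now take any machine, with $T$ and $\Lambda_\sigma$ from Lemma 1. Fix a smooth function $\psi:\mathbb R^k\to[0,1]$ that equals 1 on $|x|\le1/2$ and vanishes on $|x|\ge1$. Put $\ell=\sqrt N/\Omega^2$. Let $\kappa_\sigma$ be the distribution on $\Lambda_\sigma$ proportional to $\psi(y/\ell)$, and let $\tilde\rho_\sigma=\rho_\sigma*\kappa_\sigma$. By (2), $\|\tilde\rho_\sigma-\rho_\sigma\|_1\le1/\Omega$. Finally put $w_S=w1_S$ and
$$\xi_t'=\frac{K_N-K_t-(N-t)p}{\sqrt N},\qquad m_t=E_U[\xi_t'\mid\sigma_t].$$

**Lemma 4.** *Let $M\ge1$. Suppose that, outside a set of states of $P$-probability $2(\log N)^{-k-3}$, (2) holds and*
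$$\sum_v\tilde\rho_\sigma(v)\,w_S(v+v')\le M\qquad\text{for all }v'\in\mathbb Z^k.\tag{8}$$
*Then every code for the machine saves at most*
$$C\max_{t<T}E_U|m_t|^2+\log M+o(1).$$
*Moreover, $E_U|m_t|^2\le C$ for all $t$.*

*Proof:* Under $U$, the letters after time $t$ are exchangeable given $\sigma_t$. Hence the law of $x_{t+1}$ given $\sigma_t$ is $p+\sqrt N\,m_t/(N-t)$. Since $D(f\|p)\le C|f-p|^2$ and $N-t\ge\eta N$, the first $T$ letters contribute at most $C\max_{t<T}E_U|m_t|^2$.

Given $K_N$, the vector $K_N-K_t$ is hypergeometric, with mean $(1-t/N)K_N$ and total variance at most $N$. Lemma 2 then gives $E_U|m_t|^2\le E_U|\xi_t'|^2\le C$.

The code for the remaining letters depends on the past only through $\sigma_T$. The density of $(\sigma_T,x_{T+1},\dots,x_N)$ under $U$ relative to $P$ is
$$R=\sum_v\rho_{\sigma_T}(v)\,w(v+K_N-K_T).$$
By the chain rule for divergence, these letters contribute at most $E_U\log R$.

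Let $R_1$ be the same sum with $\min(\rho,\tilde\rho)$ in place of $\rho$ and $w_S$ in place of $w$. Set $R_1=0$ on the exceptional states. Then $R_1\le M$ and $R_2=R-R_1\ge0$. By (1) and Lemma 2, for every $v$,
$$E_P\,w_S(v+K_N-K_T)\le CN^{-k/2}w_0\,\#(S\cap\mathbb Z^k)\le C\log^kN .$$
Consequently,
$$E_PR_2\le N^{-1/2}+C\log^kN\,\big(2(\log N)^{-k-3}+1/\Omega\big)\le C(\log N)^{-3}.$$
Where $R_2\le R/\log N$, we have $\log R\le\log M+o(1)$. The complementary event has $U$-probability at most $(\log N)E_PR_2\le C(\log N)^{-2}$, and on it $\log R\le\log w_0\le C\log N$. Q.E.D.

*Proof of Theorem 1:* The first inequality is immediate. For the second, take $\eta=1/4$.

Some coset of $\Lambda_\sigma$ has at least $c\ell^k/[\Lambda_\sigma]$ points in the ball of radius $\ell/4$. Their differences are points of $\Lambda_\sigma$ at which $\psi(y/\ell)=1$, so $\kappa_\sigma\le C[\Lambda_\sigma]\ell^{-k}$. Any coset meets $S$ in at most $\#(\Lambda_\sigma\cap(S-S))$ points. The sum in (8) is therefore at most $C\Omega^{2k}e^{\Phi(\Lambda_\sigma)}$.

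Since $\Phi(\mathbb Z^k)\ge-C$, Lemma 4 gives
$$G_N(s)\le\max\{\Phi(\Lambda):\Lambda\text{ short},\ [\Lambda]\le s\Omega\}+C\log\Omega .\tag{9}$$
Lemma 3 completes the proof. Q.E.D.

### C. Constraints on Averages

Let $g$ be a real $d\times k$ matrix of rank $d\ge1$. Its columns $g(1),\dots,g(k)$, together with $g(0)=0$, are the values of $d$ observables. Let
$$F=\{f:gf\le\bar g\}.$$
We call the constraints *binding* if their Lagrange multipliers are all positive. That is, $p(a)\propto e^{-\beta\cdot g(a)}$ with every $\beta_j>0$, and $gp=\bar g$.

We call $g$ *generic* if for each $\varepsilon>0$ there is $c_\varepsilon>0$ such that
$$|gv|\ge c_\varepsilon|v|^{-(k-d)/d-\varepsilon}\qquad(0\ne v\in\mathbb Z^k).\tag{10}$$
Almost every $g$ is generic, by the Borel–Cantelli lemma. So is $g=(1,\sqrt2)$, because $|v_1^2-2v_2^2|\ge1$. Put
$$\theta=\frac{k-d}{2k}.$$

**Theorem 2.** *For binding linear constraints and fixed $\alpha>0$,*
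$$\lim_{N\to\infty}\frac{G_N(N^\alpha)}{\log N}=\begin{cases}\min(\alpha,\,d/2)&\text{if }g\text{ is rational},\\[4pt]\max\limits_{0\le j\le d}\ \min(\alpha-j\theta,\ j/2)&\text{if }g\text{ is generic}.\end{cases}$$

*Proof:* Let $\mathcal B=\{v:|gv|\le1,\ |v|\le\sqrt N\}$. Its volume is of order $N^{(k-d)/2}=N^{k\theta}$. On $F$ we have
$$H(p)-H(f)=D(f\|p)+\beta\cdot g(p-f),\qquad g(p-f)\ge0 .$$
Hence $S_t-Np\subset Ct\mathcal B$ for $t\ge1$. If $v_0$ is a fixed vector with $gv_0=-(1,\dots,1)$, the same identity gives $Np+c(v_0+\mathcal B)\subset S_1$. Thus $V$ is of order $N^{k\theta}$, and
$$c\mathcal B\subset S-S\subset(C\log N)\mathcal B,\qquad G_N(s)\le\log w_0\le\frac d2\log N+C.\tag{11}$$

*Rational case.* Lemma 2 gives $\Phi(\Lambda)\le\log[\Lambda]+C\log\log N$. The upper bound follows from (9) and (11).

For the lower bound, take a basis $v_1,\dots,v_k$ of $\mathbb Z^k$ whose last $k-d$ members lie in $\ker g$. Multiply the first $d$ by $\lfloor N^\gamma\rfloor$, where $0<\gamma<\min(\alpha/d,1/2)$. The resulting lattice is short, has index at most $N^\alpha$, and has at least $cV$ points in $c\mathcal B$. So $\Phi\ge d\gamma\log N-C$, and Lemma 3 applies.

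*Generic case.* By (10), a nonzero integer vector can lie in $\mu\mathcal B$ only if $\mu\ge N^{-\theta-o(1)}$. We use two facts about the successive minima $\mu_1,\dots,\mu_k$ of a symmetric convex body $\mathcal K$ with respect to a lattice $\Lambda$:
$$c[\Lambda]\le\mu_1\cdots\mu_k\operatorname{vol}\mathcal K\le C[\Lambda],\qquad\#(\Lambda\cap\mathcal K)\le C\prod_i\max(1,1/\mu_i).\tag{12}$$
The first is Minkowski's second theorem; for the second, see [17]. The first implies that all the minima of $\mathcal B$ with respect to $\mathbb Z^k$ equal $N^{-\theta+o(1)}$. Hence there are linearly independent integer vectors
$$v_1,\dots,v_k\in N^{-\theta+o(1)}\mathcal B .\tag{13}$$

For the upper bound, let $\Lambda$ be short with $[\Lambda]\le N^\alpha\Omega$. By (11), the minima of $S-S$ with respect to $\Lambda$ lie between $N^{-\theta-o(1)}$ and $C\sqrt N$. Suppose that $j$ of them exceed 1. The second part of (12) gives
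$$e^{\Phi(\Lambda)}\le N^{\alpha+(k-j)\theta-k\theta+o(1)}=N^{\alpha-j\theta+o(1)}.$$
Both parts together give
$$e^{\Phi(\Lambda)}\le N^{o(1)}\prod_{\mu_i>1}\mu_i\le N^{j/2+o(1)}.$$
Now apply (9). If the maximizing lattice has $j>d$, use (11) and $\min(\alpha-j\theta,d/2)\le\min(\alpha-d\theta,d/2)$.

For the lower bound, let $1\le j\le d$ and $0<\gamma<1/2$ satisfy $j(\theta+\gamma)<\alpha$. Order the vectors (13) so that the projections of $v_{d+1},\dots,v_k$ on $\ker g$ span the largest possible volume. Put $M=\lfloor N^{\theta+\gamma}\rfloor$, and let $\Lambda$ be generated by
$$Mv_1,\dots,Mv_j,\ v_{j+1},\dots,v_k .$$
The body in (13) has volume $N^{o(1)}$, so $|\det(v_1,\dots,v_k)|=N^{o(1)}$. Hence $[\Lambda]=N^{j(\theta+\gamma)+o(1)}\le N^\alpha$.

We check that $\Lambda$ is short. Each $v_l$ has length $o(\sqrt N)$, because either $\theta>0$ or $d=k$ and $\mathcal B$ is bounded. For $i\le j$, Cramer's rule gives coefficients $|c_{il}|\le1$ such that $v_i-\sum_{l>d}c_{il}v_l$ is orthogonal to $\ker g$. By (13), this vector has length at most $N^{-\theta+o(1)}$. We may therefore replace $Mv_i$ in the basis by $Mv_i-\sum_{l>d}\lfloor Mc_{il}\rfloor v_l$, whose length is at most $N^{\gamma+o(1)}+o(\sqrt N)$.

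Integer combinations of $v_{j+1},\dots,v_k$ supply at least $N^{(k-j)\theta-o(1)}$ points of $\Lambda\cap c\mathcal B$. Thus $\Phi(\Lambda)\ge(j\gamma-o(1))\log N$. Apply Lemma 3 and let $j\gamma$ increase to $\min(\alpha-j\theta,j/2)$. The term $j=0$ is attained by the ME code. Q.E.D.

For example, take five letters and two generic constraints. The limit is 0 up to $\alpha=1/4$ and rises to $1/2$ at $\alpha=3/4$. It stays there until $\alpha=1$, and then rises to 1 at $\alpha=3/2$.

### D. Below the First Threshold

For $\alpha<\theta$, Theorem 2 gives a saving of $o(\log N)$. In fact the saving vanishes.

**Theorem 3.** *For binding linear constraints with generic $g$, and fixed $0\le\alpha<\theta$, we have $G_N(N^\alpha)\to0$.*

We first show that such a machine cannot retain even a rough estimate of the counts. Lemma 5 is a coin-problem bound of the type in [15], [16]. We prove it because we need this particular dependence on $s$. The running envelope in the proof is borrowed from Krylov's parabolic maximum principle [18].

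**Lemma 5.** *Let $|\zeta(a)|\le1$ and $E_p\zeta=0$. For an $s$-state machine put $Y_t=E_P[\zeta(x_1)+\dots+\zeta(x_t)\mid\sigma_t]$. Then $E_PY_n^2\le C(ns)^{2/3}$.*

*Proof:* The function $\Psi_t(y)=\max_{j\le t}E|Y_j-y|$ is convex, piecewise linear, and equal to $|y|$ for large $|y|$. Hence $\Psi_t(y)=\int|x-y|\,d\mu_t(x)$, where $\mu_t=\Psi_t''/2$ is a centered probability measure. Let $f=\Psi_{t+1}-\Psi_t\ge0$.

Since $Y_{t+1}=E[Y_t+\zeta(x_{t+1})\mid\sigma_{t+1}]$, Jensen's inequality gives
$$E|Y_{t+1}-y|\le E|Y_t+\zeta-y|\le E\Psi_t(y-\zeta)\le\Psi_t(y)+\mu_t([y-1,y+1]).$$
The second expression equals $E|Y_t-y|$ unless $y$ is at distance less than 1 from a value of $Y_t$. Let $M_i$ be the maximum of $f$ on $[i,i+1]$, for integer $i$. Then at most $3s$ of the $M_i$ are nonzero, and $M_i\le\mu_t(I_i)$, where $I_i=[i-1,i+2]$.

Put $\Gamma_t=\iint|x-y|\,d\mu_t\,d\mu_t$. Since $f''=2(\mu_{t+1}-\mu_t)$, integration by parts gives
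$$\Gamma_{t+1}-\Gamma_t=\int f\,d(\mu_t+\mu_{t+1})\ge\max\Big(\int f\,d\mu_t,\ \frac12\int f'^2\,dy\Big).$$
If $f\ge M_i/2$ throughout $I_i$, then $\int_{I_i}f\,d\mu_t\ge M_i^2/2$. Otherwise $\int_{I_i}f'^2\ge M_i^2/12$. Summing over $i$,
$$\Big(\int f\,dy\Big)^2\le3s\sum_iM_i^2\le Cs(\Gamma_{t+1}-\Gamma_t).$$

Let $v=\int(\Psi_n(y)-|y|)\,dy$. Then $v=\int x^2\,d\mu_n$, and the same identity for the law of $Y_n$ shows that $v\ge EY_n^2$. Summing over $t$ with the Cauchy–Schwarz inequality gives $v^2\le Cns\,\Gamma_n\le Cns\sqrt{2v}$. Q.E.D.

Let $\varphi_u$ be the centered Gaussian law, or its density, with covariance $u\operatorname{Cov}_P(K_1)$. Put $\xi_t=(K_t-tp)/\sqrt N$. For a function $\chi$, let $\|\chi\|_*$ be the largest supremum of its derivatives of orders one to three.

**Lemma 6.** *Let $s\le N^\alpha$ with $\alpha<1/2$, and let $t\le N$. There is a function $\Delta$ with $E_P\Delta(\sigma_t)\le N^{-c}$ such that, for all smooth $\chi$,*
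$$\Big|E_P[\chi(\xi_t)\mid\sigma_t]-\int\chi\,d\varphi_{t/N}\Big|\le\Delta(\sigma_t)\,\|\chi\|_* .$$

*Proof:* Cut the first $t$ letters into $n=\lceil N^{(1-2\alpha)/9}\rceil$ blocks of length at most $2N/n$. Write $\xi_t=\sum_i\zeta_i$ accordingly, where $\zeta_i$ is the centered count vector of block $i$ divided by $\sqrt N$. Let $\mathcal G$ be generated by the states at the ends of the blocks. Given $\mathcal G$, the blocks are independent, and the law of each depends only on its two end states.

Lemma 5, applied to each coordinate and each starting state, gives
$$E\big|E[\zeta_i\mid\mathcal G]\big|^2\le CN^{-(1-2\alpha)/3}.$$
By unconditional independence, $\sum_i\zeta_i\zeta_i^{\mathsf T}$ is within $Cn^{-1/2}$ in $L^2$ of the covariance of $\varphi_{t/N}$. The same therefore holds for its conditional expectation. Finally, $\sum_iE|\zeta_i|^3\le Cn^{-1/2}$.

Given $\mathcal G$, replace the $\zeta_i$ one at a time by Gaussians with the same conditional means and covariances, as in Lindeberg's method. Then move the total mean and covariance to those of $\varphi_{t/N}$. By Taylor's formula, the error is at most $\|\chi\|_*$ times a $\mathcal G$-measurable variable that does not depend on $\chi$ and has mean at most
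$$C\big(n^{-1/2}+nN^{-(1-2\alpha)/6}\big)\le N^{-c}.$$
Let $\Delta$ be its conditional expectation given $\sigma_t$. Q.E.D.

*Proof of Theorem 3:* We estimate the two terms in Lemma 4. Fix $\alpha<\alpha'<\theta$, and let $W=\ker g$. On count vectors, $w$ agrees with
$$\bar w(v)=w_0e^{-\beta\cdot y}1\{y\ge0\},\qquad y=-g(v-Np),$$
and $w\le\bar w$ on all of $\mathbb Z^k$.

*Step 1. Lattices of small index do not detect the constraint.* Let $[\Lambda]\le N^{\alpha'}$ and $M\ge1$. Suppose $\chi$ is bounded by $M$, is $M$-Lipschitz, and is supported in some ball of radius $M$. We claim that, for every coset of $\Lambda$,
$$\frac{[\Lambda]}{N^{k/2}}\sum_{v\in x+\Lambda}\bar w(v)\,\chi\Big(\frac{v-Np}{\sqrt N}\Big)=a_N\int_W\chi+O(M^{k+1}N^{-c}).\tag{14}$$
Here $a_N$ is a fixed constant times $w_0N^{-d/2}$, and is bounded by (11).

To see this, use the coordinates $(y,z)$, where $z$ is the projection of $(v-Np)/\sqrt N$ on $W$. The lattice contains the independent vectors $[\Lambda]v_i$, with $v_i$ from (13). In these coordinates they have length at most $N^{\alpha'-\theta+o(1)}$, so the Voronoi cells of $\Lambda$ have diameter $O(N^{-c})$. Their volume is a fixed constant times $[\Lambda]N^{-(k-d)/2}$.

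The argument of $\chi$ differs from $z$ by $O(|y|/\sqrt N)$. Up to an error of the size allowed in (14), the left side is thus a constant times $w_0N^{-d/2}$ times a Riemann sum for
$$\int_{y\ge0}\int_We^{-\beta\cdot y}\chi(z)\,dz\,dy .$$
On cells inside the orthant, the integrand varies by $O(MN^{-c}e^{-\beta\cdot y})$. The relevant cells meeting its boundary have total volume $O(M^kN^{-c})$ when weighted by $e^{-\beta\cdot y}$. This proves (14).

*Step 2. The first $T$ letters.* Let $t\le(1-\eta)N$ and $u=t/N$. On $|\xi_t'|\le2\log N$, Stirling's formula gives the point probabilities of $\xi_t'$ as $N^{-k/2}(\varphi_{1-u}(\xi_t')+O(N^{-1/3}))$. The tail beyond $\log N$ is smaller than every power of $N$.

Apply (14) with $\Lambda=\mathbb Z^k$ and a Lipschitz cutoff between these two radii. For any fixed polynomial $Q$, uniformly in $t$ and $K_t$,
$$E_P[Q(\xi_t')w(K_N)\mid K_t]=a_Nh_Q(\xi_t)+o(1),\qquad h_Q(\xi)=\int_W(Q\varphi_{1-u})(z-\xi)\,dz .$$
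The function $h_Q$ and its first three derivatives are bounded uniformly in $u\le1-\eta$. Taking $t=0$ and $Q=1$ gives
$$a_N\int_W\varphi_1\to1 .\tag{15}$$

Let $b_0,b_1,b_2$ be the conditional expectations under $P$, given $\sigma_t$, of $w$, $\xi_t'w$, and $|\xi_t'|^2w$. They are uniformly bounded. By Lemma 6 and (15), $b_0\to1$ in $L^1(P)$. Since $h_Q$ is odd for linear $Q$, Lemma 6 also gives $b_1\to0$ in $L^1(P)$.

We have $m_t=b_1/b_0$ and $|b_1|^2\le b_0b_2$. Therefore, uniformly in $t$ and the machine,
$$E_U|m_t|^2=E_P\frac{|b_1|^2}{b_0}\le2E_P|b_1|^2+C\,P(b_0<1/2)\to0 .$$

*Step 3. The remaining letters.* The lattices of Lemma 1 have index at most $N^\alpha\Omega\le N^{\alpha'}$. Each $\Lambda_\sigma$ contains $[\Lambda_\sigma]\mathbb Z^k$, and $[\Lambda_\sigma]=o(\ell)$. Evaluating the normalizing sum of $\kappa_\sigma$ as a Riemann sum gives
$$\kappa_\sigma(y)=(1+o(1))\,[\Lambda_\sigma]N^{-k/2}\psi_N(y/\sqrt N),$$
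where $\psi_N$ is the probability density proportional to $\psi(\Omega^2x)$.

Apply (14) with $M=N^{o(1)}$. The sum in (8) is at most
$$(1+o(1))\,a_N\,E_P\Big[\int_W\psi_N(z-\xi_T-x')\,dz\ \Big|\ \sigma_T=\sigma\Big]+o(1),$$
where $x'=(v'-(N-T)p)/\sqrt N$. As a function of $\xi_T$, the integral has $\|\cdot\|_*\le N^{o(1)}$, uniformly in $x'$.

By Lemma 6 and Markov's inequality, outside a set of states of probability $N^{-c}$ we may replace the conditional law of $\xi_T$ by $\varphi_{T/N}$ with error $o(1)$. Since $\psi_N$ is a probability density, the expression is then at most
$$(1+o(1))\,a_N\sup_x\int_W\varphi_{T/N}(z-x)\,dz+o(1)=(T/N)^{-d/2}+o(1).$$
For the equality, note that the integral is a centered $d$-dimensional Gaussian density evaluated at the projection of $x$ on $W^\perp$, and use (15).

Lemma 4 now gives $\limsup G_N(N^\alpha)\le-\frac d2\log(1-2\eta)$. Since $\eta$ is arbitrarily small and $G_N\ge0$, the theorem follows. Q.E.D.

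## III. CONCLUSION

For generic binding inequalities with $d<k$, Feder's identification of ME with MDL extends far beyond memoryless codes. The ME code is optimal to within $o(1)$ per sequence among all codes with $N^{\theta-\varepsilon}$ states, and the exponent $\theta$ cannot be increased. For rational constraints, any positive power of $N$ states already saves a positive multiple of $\log N$. An arbitrarily small change in the observables, which hardly moves the ME distribution, can thus change the memory needed to beat it by a power of $N$.

Our upper bounds on the saving also hold for machines without a clock. The codes that attain them use the clock to choose their probabilities, and we do not know the trade-off when the clock must be paid for. For linear constraints that are neither rational nor generic, (9) and Lemma 3 reduce the question to the geometry of numbers, but we have not evaluated the resulting maximum.
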